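\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{crit}[thm]{Criterion}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\tl}{t_{\rm loop}}
\newcommand{\ls}{\lambda_{\rm s}}
\newcommand{\lf}{\lambda_{\rm f}}
\newcommand{\Nf}{N_{\rm f}}
\newcommand{\done}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\tr}{tr}

\title{Designing Stable Sparse Networks:\\
A Speed Limit for Spike Patterns at Bounded Wiring Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

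\begin{document}
\maketitle

\begin{abstract}
Networks of very different connectivities can be designed to exhibit the same periodic spike pattern. How stable can the pattern be made once the connectivity is given? We answer this for large random networks of $N$ spiking oscillators with mean degree $\ln N\ll d\le N^{o(1)}$, uniformly distributed delays bounded away from zero, and bounded total coupling onto each neuron. First, we determine the best Floquet exponent that couplings of either sign can achieve. It is the largest value, over the neuron classes, of $\nu\ln[f(0)/f(\theta)]+\inf f'$, where $\dot V=f(V)$ is the free dynamics, $\theta$ the threshold and $\nu$ the firing rate. We assume that each class makes up a positive fraction of the network and, for attaining the bound, that a positive fraction of the neurons fire once per period, at times spread over the period. In particular, leaky integrate-and-fire neurons can then be stabilized below their free firing rate and cannot be stabilized above it. Second, we show that a small minority can exceed this limit. For two leaky integrate-and-fire populations firing once per period, and $\ln d\gg\ln\ln N$, fast neurons with growth rate $\lambda$ can be stabilized when slow ones outnumber them by $e^{(1+o(1))\lambda\tl}$, and this exponent is sharp. Here $\tl=\tau_{\min}\ln N/\ln d$ is the time a signal needs to return to a typical neuron.
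\end{abstract}

\section{How fast can a sparse network fire and remain stable?}

Recurring patterns of precisely timed spikes are a candidate mechanism for neural computation \cite{A04}. A model network can account for such a pattern only if the pattern is a solution of its dynamics, and only if small errors in the spike times die out.

Memmesheimer and Timme \cite{MT06,MT06b} solved the first problem for pulse-coupled oscillators with delays. They described all coupling strengths under which a given periodic pattern is invariant. In \cite{MT06} they also prescribed the connectivity, and realized one pattern on four sparse random graphs with exponential and power-law degrees. They observed that a pattern may be stable in one network and unstable in another, and named the optimization of stability as a task for the future.

Their examples suggest that connectivity is a weak restriction. Here we ask whether this remains true for stability. \emph{Given the neurons, a sparse connectivity, the delays and the pattern, how stable can the pattern be made by choosing the couplings?} The designer has far more couplings than there are spikes, and may give them either sign.

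Nevertheless there is a sharp limit, and it depends on single neurons only. To a neuron with free dynamics $\dot V=f(V)$, reset $0$, threshold $\theta$ and firing rate $\nu$, assign the number
\begin{equation}\label{eq:limit}
\lambda=\nu\,\ln\frac{f(0)}{f(\theta)}+\inf_V f'(V).
\end{equation}
Consider random graphs of mean degree $\ln N\ll d\le N^{o(1)}$, with uniformly distributed delays bounded away from zero, and bound the total coupling onto each neuron. We prove that the best Floquet exponent is the largest of the numbers (\ref{eq:limit}) (Theorem~\ref{thm:limit}). This requires each class of neurons to fill a positive fraction of the network, and our design uses a positive fraction of neurons that fire once per period. For leaky integrate-and-fire neurons, (\ref{eq:limit}) changes sign at the free firing rate. In the large examples of \cite{MT06} the period exceeds every free period, so these examples lie on the slow side of the limit.

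The limit holds because feedback arrives too late. It can therefore be overcome if the fast neurons are few enough. For two integrate-and-fire populations firing once per period, and $\ln d\gg\ln\ln N$, we find the optimal exponent as a function of their relative size (Theorem~\ref{thm:minority}). Each fast neuron needs a number of slow partners that is exponential in the loop time of the graph.

Section~\ref{sec:model} sets up the model and its linearization. Section~\ref{sec:limit} states the limit and proves that no admissible couplings beat it, and Section~\ref{sec:design} constructs couplings that approach it. Section~\ref{sec:minority} treats fast minorities. Section~\ref{sec:manual} collects the design steps, and Section~\ref{sec:concl} concludes.

The closest earlier work is by Manz, Goedeke and Memmesheimer \cite{MGM19}. For inhibitory integrate-and-fire networks without delays, they obtained the linear case of (\ref{eq:limit}) as a mean-field approximation to the Lyapunov exponents, and showed that it gives their sum exactly. The exponent of a single driven neuron is older \cite{C99}. Timme, Wolf and Geisel \cite{TWG04} used random matrix theory to predict a limit on the speed of synchronization under uniform inhibition. Stability theorems for couplings of one sign are given in \cite{JMT08,MT10}, and design on given connectivities near synchrony in \cite{DTDWG04}. Outside neuroscience, Neri and Metz \cite{NM20} find the leading eigenvalue of sparse directed graphs with random weights, and Belabbas \cite{B13} asks which zero patterns admit a stable matrix. To our knowledge, the optimum over all couplings that realize a pattern on a given sparse graph has not been determined before. Our lower bounds count closed walks, as in one proof of the Alon--Boppana bound \cite{HLW06}. Other borrowed tools are credited where they are used.

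\section{Model neural networks}\label{sec:model}

\subsection{Neurons and patterns}

We use the membrane potential form of the model in \cite{MT06}. The potential of neuron $l\in\{1,\dots,N\}$ obeys
\[
\frac{dV_l}{dt}=f_l(V_l)+\sum_{m,k}\eps_{lm}\,\delta(t-t_{m,k}-\tau_{lm}),
\]
where $t_{m,k}$ are the firing times of neuron $m$. On reaching $\theta_l$, the neuron fires and is reset to $0$.

The \emph{type} of a neuron is a triple $(f,\theta,V^{\min})$ with $f\in C^1(\R)$ and $-\infty\le V^{\min}<0<\theta$. We require $f$ to be positive and not constant on the allowed range $(V^{\min},\theta]$. The free period is $\Theta=\int_0^\theta dV/f(V)$. All types come from a fixed finite list.

A pattern has a fixed period $T$. Neuron $l$ fires $K_l$ times per period, where $1\le K_l\le K$, and its inter-spike intervals are at least $\Delta_0>0$. We write $M=\sum_lK_l$. The \emph{class} of $l$ is its type together with $K_l$. A pattern is \emph{simple} if all $K_l=1$. We define $\lambda_l\in[-\infty,\infty)$ by (\ref{eq:limit}), with $\nu=K_l/T$ and the infimum taken over the allowed range.

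\subsection{Connectivity and wiring cost}

The connectivity is a directed graph, and $\eps_{lm}=0$ unless $m\to l$ is a link. On links, the couplings are arbitrary real numbers. The delays lie in a fixed interval $[\tau_-,\tau_+]$ with $0<\tau_-<\tau_+<T$. We assume \emph{non-degeneracy}: no spike arrives at a neuron at the same time as another spike, or at a firing time of that neuron.

In the \emph{random network}, each link $m\to l$ with $m\ne l$ is present with probability $d/N$, and its delay is uniform on $[\tau_-,\tau_+]$, all independently. The types and the pattern are fixed beforehand, so non-degeneracy holds almost surely. We write ``w.h.p.'' for ``with probability tending to one as $N\to\infty$''. Constants never depend on $N$.

\begin{defn}
A choice of couplings is \emph{admissible} if the pattern is a solution and all potentials stay in their allowed ranges. Its \emph{cost} is $\max_l\sum_m|\eps_{lm}|$.
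\end{defn}

The cost is the $L_1$ wiring cost of \cite{MT06}, taken neuron by neuron.

\subsection{Perturbed spike times}

Consider an inter-spike interval $(t_0,t_1)$ of one neuron, with arrivals at times $x_j$. Raising the potential slightly at time $x$ advances the spike at $t_1$ by
\[
Z(x)=\frac1{f(\theta)}\exp\int_x^{t_1}f'(V(t))\,dt
\]
times the displacement. To first order, delaying the reset by $\xi$ lowers the potential by $f(0)\xi$. Delaying a jump from $V^-$ to $V^+$ lowers it by $[f(V^+)-f(V^-)]\xi$. Hence the shift $\xi_{\rm new}$ of the spike at $t_1$ is determined by the shift $\xi_{\rm old}$ of the spike at $t_0$ and the shifts $\xi_j$ of the received spikes:
\begin{equation}\label{eq:lin}
\xi_{\rm new}=p\,\xi_{\rm old}+\sum_ja_j\xi_j,\qquad
p=Z(t_0)f(0),\qquad a_j=Z(x_j)\bigl[f(V_j^+)-f(V_j^-)\bigr].
\end{equation}
The product $Zf(V)$ is constant between arrivals and equals $1$ at $t_1$. Thus $p+\sum_ja_j=1$, which expresses invariance under time shifts.

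The product of the factors $p$ over one period is the neuron's \emph{own multiplier},
\begin{equation}\label{eq:own}
\mu_l=\Bigl(\frac{f_l(0)}{f_l(\theta_l)}\Bigr)^{K_l}\exp\int_0^Tf_l'(V_l(t))\,dt\;\ge\;e^{T\lambda_l}.
\end{equation}

Every spike on the right of (\ref{eq:lin}) was sent less than $2T$ before $t_1$. So (\ref{eq:lin}) defines a $2M\times2M$ monodromy matrix $\cM$, which maps the shifts of the spikes in $[-2T,0)$ to those in $[-T,T)$. It always has the eigenvalue $1$.

\begin{defn}
Remove one copy of the eigenvalue $1$ from the spectrum of $\cM$, and let $e^{T\Lambda}$ be the largest remaining modulus. We call $\Lambda$ the \emph{exponent} of the network. We write $\Lambda_W$ for the infimum of $\Lambda$ over all admissible couplings of cost at most $W$, with $\inf\emptyset=+\infty$.
\end{defn}

By non-degeneracy, the return map of the spike times is $C^1$ near the pattern. The pattern is therefore asymptotically stable up to a time shift if $\Lambda<0$, and unstable if $\Lambda>0$.

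If the neurons split into groups with no feedback between different groups, then $\cM$ is block triangular. A group consisting of one neuron without self-coupling contributes $\mu_l$ and zeros to the spectrum.

\section{The speed limit: What no choice of couplings can achieve}\label{sec:limit}

\subsection{The optimal exponent}

We use two conditions on the sequence of patterns.

\begin{crit}\label{crit:class}
The set of classes present does not depend on $N$, and each contains at least $cN$ neurons for some $c>0$.
\end{crit}

\begin{crit}\label{crit:spread}
For every arc of the circle $\R/T\Z$ there is $c>0$ such that, for large $N$, at least $cN$ neurons fire exactly once per period and do so in this arc.
\end{crit}

The second criterion does not restrict the spike times of the remaining neurons.

\begin{thm}\label{thm:limit}
Consider the random network with $d/\ln N\to\infty$ and $\ln d/\ln N\to0$. Assume Criterion~\ref{crit:class} and let $\lambda^*=\max_l\lambda_l$.
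\begin{itemize}
\item[(a)] For every $\lambda<\lambda^*$ and every $W<\infty$, w.h.p.\ $\Lambda_W>\lambda$.
\item[(b)] Assume also Criterion~\ref{crit:spread}. For every $\lambda>\lambda^*$ there is $W<\infty$ such that w.h.p.\ $\Lambda_W<\lambda$.
\end{itemize}
\end{thm}

So stable design at bounded cost is possible if $\lambda^*<0$ and impossible if $\lambda^*>0$. For the two models of \cite{MT06} this reads as follows.

(i) \emph{Leaky integrate-and-fire neurons} have $f(V)=I-\gamma V$ with $\gamma>0$ and $I>\gamma\theta$. Then $\ln[f(0)/f(\theta)]=\gamma\Theta$, so
\[
\lambda_l=\gamma(\nu\Theta-1).
\]
Equality holds in (\ref{eq:own}), whatever the input. The critical rate is the free rate $1/\Theta$.

(ii) \emph{Mirollo--Strogatz oscillators} \cite{MS90} have $f(V)=e^{-bV}/(ab)$. For $a,b>0$ we get
\[
\lambda_l=\nu b\theta-a^{-1}e^{-bV^{\min}}.
\]
The critical rate is set by the deepest allowed hyperpolarization. If $V^{\min}=-\infty$, every rate can be stabilized.

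\begin{rem}
Let $\langle f'\rangle$ be the time average of $f'$ along the free orbit. Then $\lambda_l=\inf f'-\nu\Theta\langle f'\rangle$. If $f$ is not affine on $[0,\theta]$, this is negative at $\nu=1/\Theta$. Such neurons can thus be stabilized at rates somewhat above their free rate.
\end{rem}

\subsection{Late feedback leaves the trace unchanged}

The lower bound rests on an inequality that holds for every connectivity. Put $\tau_0=\min(\tau_-,\Delta_0)$. Let $\cC_k$ be the set of neurons that lie on a directed cycle of total delay at most $kT$.

\begin{prop}\label{prop:trace}
For every $W$ there is $A\ge1$ such that every admissible network of cost at most $W$ satisfies, for all integers $k\ge1$,
\begin{equation}\label{eq:trace}
\sum_{l\notin\cC_k}e^{kT\lambda_l}\;\le\;1+(2M-1)\,e^{kT\Lambda}+2K\,|\cC_k|\,A^{kT/\tau_0}.
\end{equation}
\end{prop}

To prove this, note that each link delivers at most $K$ spikes per inter-spike interval. As $f>0$ on the allowed range, all potentials stay in $[-KW,\theta]$. On this interval $f'$ is bounded. By (\ref{eq:lin}) there is thus a constant $A\ge1$ with $p+\sum_j|a_j|\le A$ for every spike.

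Regard the spikes as vertices, and the terms of (\ref{eq:lin}) as weighted steps forward in time. The diagonal entry of $\cM^k$ at a spike $s$ in $[-2T,0)$ is a sum over paths from $s$ to its translate by $kT$. The paths that count are those whose vertices after the first lie at times $\ge0$. Each step takes time at least $\tau_0$. By induction on time, the entry has modulus at most $A^{kT/\tau_0}$.

Now let $s$ belong to a neuron $l\notin\cC_k$. A path that uses a link would give a closed walk through $l$ of total delay at most $kT$. That walk would contain a directed cycle through $l$, which is excluded. Only the path through the successive spikes of $l$ remains. It counts exactly when $s$ is the last spike of $l$ before time $0$, and then it has weight $\mu_l^k$. Each neuron in $\cC_k$ owns at most $2K$ diagonal entries, so
\[
\tr\cM^k\ge\sum_{l\notin\cC_k}\mu_l^k-2K|\cC_k|A^{kT/\tau_0}.
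\]
On the other hand, $\tr\cM^k\le1+(2M-1)e^{kT\Lambda}$. With (\ref{eq:own}) this gives (\ref{eq:trace}).\done

If $\cC_k$ is empty, the cost drops out of (\ref{eq:trace}). This gives a statement about finite networks with unrestricted couplings.

\begin{cor}\label{cor:girth}
Let identical leaky integrate-and-fire neurons fire a simple pattern with $T<\Theta$, and let $k$ be an integer with $k\gamma(\Theta-T)>\ln2$. If no directed cycle has total delay at most $kT$, then the pattern is unstable in every admissible network.
\end{cor}

Indeed, the left side of (\ref{eq:trace}) then exceeds $2N=2M$.

We can now prove Theorem~\ref{thm:limit}(a). A cycle of total delay at most $kT$ has at most $kT/\tau_-$ links. The expected number of neurons on cycles with $j$ links is at most $d^j$. Hence, for $d\ge2$,
\begin{equation}\label{eq:cycles}
\mathbb E\,|\cC_k|\le2d^{\,kT/\tau_-}.
\end{equation}
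For fixed $k$ this is $N^{o(1)}$, so w.h.p.\ $|\cC_k|=o(N)$. Keep in (\ref{eq:trace}) only a class with $\lambda_l=\lambda^*$, and use $M\le KN$. Every admissible network of cost at most $W$ then satisfies
\[
e^{kT\Lambda}\ge\frac c{2K}\,e^{kT\lambda^*}-o(1).
\]
It suffices to fix $k$ so large that $c/(2K)>e^{kT(\lambda-\lambda^*)}$.\done

\begin{rem}\label{rem:general}
The argument uses only that $|\cC_k|=o(N)$ for each fixed $k$, and that the class considered has at least $cN$ neurons. It therefore applies to all locally tree-like connectivities. These include random graphs with a fixed degree distribution of finite mean \cite{H24}, such as the exponential and power-law ensembles of \cite{MT06}.
\end{rem}

\section{Network design: Attaining the limit}\label{sec:design}

We now prove Theorem~\ref{thm:limit}(b). Only Criterion~\ref{crit:spread} and $d/\ln N\to\infty$ are needed. Put $r=e^{T\lambda}$.

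By (\ref{eq:own}), each neuron should spend most of its time at a potential where $f'$ is nearly minimal. For each type we fix $v\in(V^{\min},\theta)$ with $f'(v)\neq0$ such that
\begin{equation}\label{eq:v}
\bigl(f(0)/f(\theta)\bigr)^{K_l}e^{Tf'(v)}<r
\end{equation}
for all classes of that type with $\lambda_l<\lambda$. This is possible because $f'$ is continuous and not identically zero. Write $v_-=\min(0,v)$.

Holding a neuron near $v$ may take strong inputs of both signs, and these also transmit timing errors. The difficulty is to keep the transmitted errors from growing. We do this in a recurrent core, which then drives all other neurons.

\subsection{A core of once-firing neurons}

Choose an integer $n$ such that $h=T/n$ satisfies $10h<\min(\tau_-,\tau_+-\tau_-,T-\tau_+)$. For $i=0,\dots,n-1$, choose a \emph{cluster} of $R=\lfloor cN\rfloor$ once-firing neurons of a single type, with firing times in $[ih,(i+1)h)$. Criterion~\ref{crit:spread} allows this for every sufficiently small $c>0$. There are finitely many assignments of types to clusters, so all constants below can be taken independent of $N$.

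For $a\in\Z$, \emph{volley} $a$ consists of the spikes of cluster $a\bmod n$ in $[ah,(a+1)h)$. Let neuron $l$ fire in volley $a$, and measure time from this spike. If $m\to l$ is a link and $m$ fires in volley $a+j$, then that spike arrives at a time $x^j_{lm}$. This time is uniformly distributed on an interval of length $\tau_+-\tau_-$ which contains
\[
\Omega_j=\bigl((j+1)h+\tau_-,\;(j-1)h+\tau_+\bigr).
\]

Let $\cJ$ be the set of $j$ for which the midpoint of $\Omega_j$ lies in $(0,T)$. It consists of at most $n$ consecutive integers, contains $0$ and $1$, and lies in $(-n,n)$. In particular, its elements are distinct modulo $n$. Each $\Omega_j$ extends more than $4h$ to either side of its midpoint. Hence the $\Omega_j$ with $j\in\cJ$ cover $[0,T]$. If $j,j+1\in\cJ$, then $\Omega_j\cap\Omega_{j+1}\cap(0,T)$ contains an interval of length $h$.

\emph{Ideal trajectories.} Fix a cluster $i$ and a small $\eta\in(0,h/2)$. Choose a $C^1$ function $\bar V$ on $[0,T]$ with the following properties:
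\begin{itemize}
\item $\bar V(0)=0$, $\bar V(T)=\theta$, and $v_-\le\bar V<\theta$ on $[0,T)$;
\item $\bar V=v$ on $[\eta,T-\eta]$;
\item $\bar V'=f(\bar V)$ near $0$ and near $T$.
\end{itemize}
The current $g=\bar V'-f(\bar V)$ is continuous and has compact support in $(0,T)$. Put
\[
\bar Z(x)=\frac1{f(\theta)}\exp\int_x^Tf'(\bar V)\,dt,\qquad
p_i=\bar Z(0)f(0),\qquad \kappa=\bar Z\,f'(\bar V).
\]
By (\ref{eq:v}), $p_i<r$ if $\eta$ is small. Since $(\bar Zf(\bar V))'=\kappa g$, we have $\int_0^T\kappa g=1-p_i$.

\emph{Choosing the sources of the current.} By a partition of unity, write $g=\sum_{j\in\cJ}g_j$, with $g_j$ continuous and compactly supported in $\Omega_j\cap(0,T)$. Let $\alpha_{ij}=\int\kappa g_j$. The overlap of two consecutive windows contains an interval inside $[\eta,T-\eta]$, where $\kappa$ has a constant non-zero sign. Add a bump function supported there to $g_j$, and subtract it from $g_{j+1}$. This leaves $g$ unchanged and moves any desired amount between $\alpha_{i,j}$ and $\alpha_{i,j+1}$. We can thus prescribe the $\alpha_{ij}$ freely, subject to $\sum_j\alpha_{ij}=1-p_i$. We choose
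\begin{equation}\label{eq:alpha}
\alpha_{00}=1-p_0,\qquad\alpha_{i1}=1-p_i\quad(1\le i<n),\qquad\alpha_{ij}=0\ \text{ otherwise}.
\end{equation}
A cluster then receives current from many volleys, but on average it receives timing errors from only one.

\emph{Couplings.} Let $D=Rd/[N(\tau_+-\tau_-)]$, so that $D/\ln N\to\infty$. Fix a continuous function $\varphi\ge0$, not identically zero, with compact support in $\Omega_0\subset(0,T)$. For a link from $m$ in cluster $i+j\bmod n$ to $l$ in cluster $i$, with $j\in\cJ$, set
\begin{equation}\label{eq:eps}
\eps_{lm}=\frac1D\Bigl[g_j(x^j_{lm})+\mathbf 1_{j=0}\,s_l\,\varphi(x^j_{lm})\Bigr].
\end{equation}
All other couplings onto the core are zero. The numbers $s_l$ will make the firing times exact. In the rest of this section, $o(1)$ denotes a quantity that tends to zero in probability, uniformly over neurons and links.

For any fixed subinterval of $\Omega_j$, the number of arrivals $x^j_{lm}$ in it is binomial, with mean $(1+o(1))D$ times its length. Apply Chernoff's bound and a union bound over $l$ and over a finite grid of subintervals. The arrival counts, divided by $D$, then converge uniformly to Lebesgue measure on $\Omega_j$. Likewise, w.h.p.\ every core neuron has $O(D)$ incoming and $O(D)$ outgoing links within the core. In particular, the cost is bounded for $|s_l|\le1$.

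It follows that the total input to $l$ up to time $x$ is $\int_0^x(g+s_l\varphi)+o(1)$, uniformly in $x$ and $|s_l|\le1$. Ignore the threshold for the moment. For small $|s_l|$, Gronwall's inequality shows that $V_l$ is uniformly within $o(1)$ of the solution of
\[
V'=f(V)+g+s_l\varphi,\qquad V(0)=0.
\]
Choose $x_1<T$ to the right of the supports of $\varphi$ and of all $g_j$. The value of this solution at $x_1$ is strictly increasing in $s_l$, and equals $\bar V(x_1)$ at $s_l=0$. The intermediate value theorem therefore gives $s_l=o(1)$ with $V_l(x_1)=\bar V(x_1)$.

On $[0,x_1]$ we now have $V_l=\bar V+o(1)$, which lies in the allowed range and below threshold. On $[x_1,T]$ we have $V_l=\bar V$. So every core neuron fires exactly at its prescribed times.

\subsection{Stability of the core}

Let $y_a\in\R^R$ collect the shifts of the spikes in volley $a$. For $a\equiv i\pmod n$, equation (\ref{eq:lin}) reads
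\begin{equation}\label{eq:volley}
y_{a+n}=P_i\,y_a+\sum_{j\in\cJ}A^{ij}y_{a+j}.
\end{equation}
Here $P_i$ is diagonal with entries $p_i+o(1)$. The couplings are $O(1/D)$ and $f'$ is uniformly continuous on compact sets. Hence the entry of $A^{ij}$ on a link is $[(\kappa g_j)(x^j_{lm})+o(1)]/D$, and all other entries vanish.

The error terms form a matrix whose absolute row and column sums are $o(1)$. Its operator norm is therefore $o(1)$. The main terms form a matrix $X$ with independent entries. These are $O(1/D)$, have variance $O(1/(RD))$, and have mean $\alpha_{ij}/R$, except for the zero diagonal when $j=0$.

We use the matrix Bernstein inequality \cite[Theorem 1.6]{T12}. It concerns independent centred $R\times R$ matrices $Y_k$ with $\|Y_k\|\le b$, for which $\sum\mathbb EY_kY_k^{\sf T}$ and $\sum\mathbb EY_k^{\sf T}Y_k$ have norm at most $b'$. It states that
\[
\mathbb P\Bigl(\Bigl\|\sum Y_k\Bigr\|\ge t\Bigr)\le2R\exp\frac{-t^2/2}{b'+bt/3}.
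\]
Take one $Y_k$ for each entry of $X-\mathbb EX$. Then $b,b'=O(1/D)$, and so $\|X-\mathbb EX\|=o(1)$. With $\Pi$ the orthogonal projection onto the constant vectors, we obtain
\[
\|A^{ij}-\alpha_{ij}\Pi\|=o(1).
\]

The monodromy matrix of the core arises from $n$ steps of (\ref{eq:volley}). It is thus within $o(1)$, in norm, of
\[
\cM_0=B\otimes\Pi+B'\otimes(1-\Pi),
\]
where $B$ and $B'$ are $2n\times2n$ matrices. The matrix $B'$ belongs to the scalar recursion $y_{a+n}=p_iy_a$, and has the eigenvalues $p_i$ and $0$. By (\ref{eq:alpha}), $B$ belongs to
\[
y_{a+n}=y_a\quad(i=0),\qquad y_{a+n}=p_iy_a+(1-p_i)y_{a+1}\quad(i\ge1).
\]
This system is triangular in the order $0,n-1,n-2,\dots,1$ of the clusters. So the eigenvalues of $B$ are $1,p_1,\dots,p_{n-1}$ and zeros.

Choose $r'\ne1$ with $\max_ip_i<r'<r$. The matrix $\cM_0$ is orthogonally equivalent to the direct sum of $B$ and $R-1$ copies of $B'$. Its resolvent on the circle $|z|=r'$ is therefore bounded independently of $N$. A perturbation of norm $o(1)$ cannot change the number of eigenvalues outside this circle. That number is zero if $r'>1$. If $r'<1$ it is one, and the eigenvalue outside must be the trivial eigenvalue $1$. In both cases the core has exponent less than $\lambda$.

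\subsection{The remaining neurons}\label{sub:rest}

All other neurons receive input only from the core. The arrival times from volley $a$ are distributed over intervals that contain $((a+1)h+\tau_-,\,ah+\tau_+)$, and these windows cover the time axis. Chernoff's bound gives, for each fixed $\eta>0$, that w.h.p.
\begin{equation}\label{eq:dense}
\text{every neuron has a link from the core arriving in every time interval of length $\eta$.}
\end{equation}
Core neurons fire once per period, so each of these arrivals within a period has its own coupling.

In each inter-spike interval, let every arrival but the last set the potential to $v$. Let the last arrival set it to the value from which the free dynamics reaches $\theta$ at the prescribed time. For small $\eta$, the potential stays in $[v_-,\theta]$ and does not reach threshold early. It equals $v+O(\eta)$ except during a total time of at most $2K\eta$ per period. By (\ref{eq:own}) and (\ref{eq:v}), $\mu_l<r$ if $\eta$ is small enough. The total coupling onto $l$ is at most $2K(\theta-v_-)+T\max_{[v_-,\theta]}f$.

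These neurons send nothing back, so they add only the eigenvalues $\mu_l$ and $0$. This completes the proof of Theorem~\ref{thm:limit}.\done

\section{Exceeding the limit: Fast neurons controlled by slow ones}\label{sec:minority}

\subsection{How many fast neurons can a network carry?}

Throughout this section the pattern is simple and there are two types of leaky integrate-and-fire neurons, both with $V^{\min}=-\infty$. We call them \emph{slow} and \emph{fast}, according to their values $\ls<\lf$ of (\ref{eq:limit}). The case of most interest is $\ls<0<\lf$, where the pattern drives the fast neurons above their free rate. The slow neurons are assumed to satisfy Criterion~\ref{crit:spread}. There are $\Nf\ge1$ fast neurons, with arbitrary firing times. Put
\[
\tl=\tau_-\,\frac{\ln N}{\ln d}.
\]

\begin{thm}\label{thm:minority}
Consider the random network with $\ln d/\ln\ln N\to\infty$ and $\ln d/\ln N\to0$. Suppose that $\ln(N/\Nf)/\tl\to\beta\in[0,\infty]$. Then statements (a) and (b) of Theorem~\ref{thm:limit} hold, without Criterion~\ref{crit:class}, for
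\[
\lambda^*=\max\{\ls,\ \lf-\beta\}.
\]
\end{thm}

For $\ls<0<\lf$, stable design at bounded cost is thus possible if $\beta>\lf$ and impossible if $\beta<\lf$. The critical ratio $N/\Nf$ is $e^{(1+o(1))\lf\tl}$. To leading exponential order, this is the factor by which an error in a fast neuron grows before any feedback can reach it.

We first prove the lower bound. The bound by $\ls$ follows from Remark~\ref{rem:general}. For the bound by $\lf-\beta$ we may assume $\beta<\infty$. Fix $\eta\in(0,1)$ and take $k=\lfloor(1-\eta)\tl/T\rfloor$, which tends to infinity. By (\ref{eq:cycles}), w.h.p.\ $|\cC_k|\le N^{1-\eta/2}$. Since $\tl=o(\ln N)$, each of $A^{kT/\tau_0}$, $e^{\pm kT\lf}$ and $N/\Nf$ is at most $N^{o(1)}$. So (\ref{eq:trace}) gives
\[
2Ne^{kT\Lambda}\ge(1-o(1))\,\Nf\,e^{kT\lf}.
\]
Hence $\Lambda\ge\lf-\beta/(1-\eta)-o(1)$, and $\eta$ is arbitrary.\done

The upper bound comes from the following design result, which we prove in the next three subsections.

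\begin{prop}\label{prop:control}
Let $\ls<\lambda\le\lf$ and $0<\sigma\le\min\{\tau_-/3,\ \tau_+-\tau_-,\ (T-\tau_-)/4\}$. There are $c,W>0$ with the following property. If integers $L=L(N)\ge3$ satisfy
\begin{equation}\label{eq:L}
L\,N^{1/L}\ln N=o(d)\qquad\text{and}\qquad\Nf\,L^3e^{(\lf-\lambda)(\tau_-+4\sigma)L}\le cN,
\end{equation}
then w.h.p.\ $\Lambda_W<\lambda$.
\end{prop}

To deduce the upper bound in Theorem~\ref{thm:minority}, let $\lambda>\lambda^*$. If $\lambda>\lf$, Section~\ref{sec:design} applies directly. Otherwise $0\le\lf-\lambda<\beta$. Choose $\sigma$ so small that $(\lf-\lambda)(\tau_-+4\sigma)(1+\sigma)<\beta\tau_-$, and take $L=\lceil(1+\sigma)\ln N/\ln d\rceil$. Then $N^{1/L}\le d^{1/(1+\sigma)}$ and $L\ln N=d^{o(1)}$, which gives the first condition in (\ref{eq:L}). The second follows from the definition of $\beta$, since $L=O(\tl)$ and $\tl\to\infty$.\done

Taking instead a constant $L>\max(3,1/\alpha)$ shows that the assumption $d\le N^{o(1)}$ in Theorem~\ref{thm:limit}(a) cannot be relaxed to any fixed power of $N$.

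\begin{cor}\label{cor:power}
Let $d=N^\alpha$ with $0<\alpha<1$, and let $\lambda>\ls$. There are $c,W>0$ such that w.h.p.\ $\Lambda_W<\lambda$ whenever $\Nf\le cN$.
\end{cor}

\subsection{The feedback that a fast neuron needs}

Put $q=e^{T\ls}$, $r=e^{T\lambda}$ and $p=e^{T\lf}$, so that $q<r\le p$. The own multipliers of the slow and fast neurons are $q$ and $p$, whatever their input.

Each fast neuron will be given a private circuit of slow \emph{helpers}. A loop that passes through $\ell-1$ helpers and returns after $k$ periods contributes a multiple of $u^k/(1-qu)^{\ell-1}$ to the characteristic function, where $1/u$ is the multiplier. The graph provides only long loops, and the cost bound allows only gains that are exponential in their length. The next lemma respects both restrictions. Its device of interpolating a high root and then taking the power is familiar from the theory of strong stabilization \cite{V85}.

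\begin{lem}\label{lem:F}
There is $C\ge1$, depending only on $q,r,p$, with the following property. For all integers $1\le G\le L$ there are an integer $Q$ with $L<Q\le CL^2(p/r)^G$, and real numbers $c_G,\dots,c_Q$ with $|c_k|\le C^{\max(k,L)}$, such that
\begin{equation}\label{eq:F}
F(u)=1-pu-\sum_{k=G}^Q\frac{c_k\,u^k}{(1-qu)^{\max(k,L)-1}}
\end{equation}
has no zero in the disc $|u|\le1/r$.
\end{lem}

In the proof, $C_1,C_2,\dots$ depend only on $q,r,p$. Let $b=\lceil4G(p/r)^G\rceil$. The binomial series has the form $(1-pu)^{1/b}=1-\sum_{k\ge1}e_k(pu)^k$ with $0\le e_k\le1/b$. Let $E(u)$ be its truncation to degrees below $G$. Then $|E-1|\le1/4$ for $|u|\le1/r$.

The map $w=u/(1-qu)$ takes this disc onto a closed disc $\cD$, which has a real centre and contains $0$ in its interior. The inverse map $u=w/(1+qw)$ is holomorphic and bounded on a slightly larger concentric disc, where $|E|\le C_1^G$. So the Taylor polynomial of degree $j$ of $E$, as a function of $w$ about the centre of $\cD$, has error at most $C_2^G\vartheta^j$ on $\cD$, for a constant $\vartheta<1$. Now expand this error about $w=0$ and use its terms of degree below $G$ to correct the polynomial. By Cauchy's estimates, the correction is at most $C_3^G\vartheta^j$ on $\cD$. Taking $j=C_4G$ with $C_4$ a large integer, we obtain a real polynomial $S$ of degree at most $C_4G$ with
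\[
|S(w)-1|\le\tfrac12\ \text{ on }\cD,\qquad S(w)=E(u)+O(u^G).
\]

Define $F(u)=S(w)^b$. It has no zero in $|u|\le1/r$, and $F(u)=1-pu+O(u^G)$. The function
\[
H=\frac{1-pu-F}{1-qu}=1-(p-q)w-(1+qw)S(w)^b
\]
is a polynomial in $w$ that is divisible by $w^G$. Its degree is at most $Q:=\max(C_4Gb,L)+1$. For $G\le k\le Q$, the polynomials
\[
w^k(1+qw)^{\max(L-k,0)}=\frac{u^k}{(1-qu)^{\max(k,L)}}
\]
have degree at most $Q$ and vanish to order exactly $k$. They therefore form a basis of the polynomials in $w$ of degree at most $Q$ that are divisible by $w^G$. Expanding $H$ in this basis gives (\ref{eq:F}).

It remains to bound the coefficients. On $|u|\le1/(2p)$, the function $b\log S(w)-\log(1-pu)$ is bounded by $b+1\le C_5^G$, and it vanishes to order $G$ at $0$. By Schwarz's lemma it is bounded by $1$ on $|u|\le1/(2pC_5)$. Hence $F$ and $H$ are bounded by a constant on a fixed disc about $0$.

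For $k\le L$, the number $c_k$ is the $k$th Taylor coefficient of $(1-qu)^LH$ in $u$. For $k>L$, it is the $k$th Taylor coefficient of $H$ in $w$, because the basis elements with index at most $L$ have degree $L$. Cauchy's estimates give $|c_k|\le C^{\max(k,L)}$ in both cases.\done

\subsection{A circuit that provides this feedback}

Take $G=\lceil L(\tau_-+4\sigma)/T\rceil\le L$, and let $Q$, $C$ and $c_k$ be as in Lemma~\ref{lem:F}. The circuit of a fast neuron $o$, its \emph{root}, has three parts:
\begin{itemize}
\item[(i)] for each $G\le k\le L$, a \emph{petal}, which is a directed cycle of $L$ links through $o$;
\item[(ii)] two \emph{chains}, $o=z_0\to z_1\to\dots\to z_Q$ and $z'_Q\to\dots\to z'_1\to z'_0=o$;
\item[(iii)] for each $L<k\le Q$, a \emph{rung}, which is a directed path of $L$ links from $z_{\lceil(k-L)/2\rceil}$ to $z'_{\lfloor(k-L)/2\rfloor}$.
\end{itemize}
The parts share only the vertices indicated. There is one directed cycle for each $G\le k\le Q$. It has $\max(k,L)$ links and passes through $o$. The circuit has at most $3QL$ helpers, and all its degrees are at most $3L$.

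\emph{Timing.} Let $o$ fire at time $t_o$. Give the $j$th vertex of petal $k$ the nominal firing time $t_o+jkT/L$, and all other helpers the nominal time $t_o$. The nominal lag along a link is then $kT/L$ in petal $k$, and we take it to be $T$ on chains and rungs.

Divide the circle $\R/T\Z$ into a fixed finite number of half-open arcs of length at most $\sigma$. Each helper must be a slow neuron that fires in the arc of its nominal time. Each link must be \emph{short}, meaning that its delay lies in $[\tau_-,\tau_-+\sigma]$.

The actual lags differ from the nominal ones by less than $2\sigma$, and the nominal ones lie in $[\tau_-+4\sigma,T]$. So lag minus delay lies in $(\sigma,T-\sigma)$. Every spike in the circuit thus arrives in the intended inter-spike interval of its target, more than $\sigma$ away from both ends. The lags around cycle $k$ add up to exactly $kT$.

\emph{Gains.} We choose the coefficients $a_{lm}$ in (\ref{eq:lin}) so that their product around cycle $k$ is $c_k$. Chain links get the coefficient $C$. The links of rung $k$ must then have product $c_k/C^{k-L}$, so each can be given modulus at most $C$. The last link of each petal gets $1/L$. Its other links can then be given modulus at most $(LC^L)^{1/(L-1)}\le2C^2$.

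The sum of the $|a_{lm}|$ onto any neuron is bounded by a constant. For integrate-and-fire neurons, $a_{lm}=-\gamma Z\eps_{lm}$, where $Z$ does not depend on the couplings and lies between two positive constants. The coefficients are therefore realized by couplings of total modulus at most a constant $W_1$ per neuron.

\emph{Admissibility.} Build the core of Section~\ref{sec:design} from slow neurons. Take it so small that every arc still contains at least $c'N$ slow neurons outside the core, for some $0<c'<1$. The helpers will be taken from these. Let $\eta$ be smaller than $\sigma$ and than both free periods. By (\ref{eq:dense}), each neuron of a circuit has a link from the core arriving within $\eta$ after its spike, and another arriving within $\eta$ before its next spike.

Give the first link the coupling $-W_2$. From its arrival until that of the second link,
\[
V\le I/\gamma+(\theta-W_2-I/\gamma)e^{-\gamma T}+W_1,
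\]
which is below $\theta$ for a large constant $W_2$. Let the second link set the potential to the value that leads to firing on time. This again needs only a bounded coupling. Slow neurons outside the core and the circuits are treated as in Section~\ref{sub:rest}.

\emph{Spectrum.} No circuit feeds back to the core or to another circuit, so each forms a diagonal block of $\cM$. Number the spikes of each neuron consecutively, and let the link $m\to l$ carry spike $j$ of $m$ to spike $j+\omega_{lm}$ of $l$. If $1/u$ is a non-zero eigenvalue of the block, then (\ref{eq:lin}) has a non-zero solution $\xi_l(j)=u^{-j}\xi_l$ on the circuit. Hence
\[
\det\bigl[(1-\mu_lu)\mathbf 1_{l=m}-a_{lm}u^{\omega_{lm}}\bigr]_{l,m}=0.
\]
The $\omega_{lm}$ add up to $k$ around cycle $k$, and no two cycles are disjoint. Expanding the determinant over permutations therefore gives $(1-qu)^{n'}F(u)$, where $n'$ is the number of helpers. By Lemma~\ref{lem:F} and $q<r$, every eigenvalue of the block has modulus less than $r$. The whole network thus has $\Lambda<\lambda$, provided that disjoint circuits for all fast neurons can be found in the graph.

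\subsection{Finding the circuits in the random graph}

We use a theorem of Frankston, Kahn, Narayanan and Park \cite[Theorem 1.6]{FKNP21}, in its form for independent sampling. Let $\mathcal F$ be a non-empty family, possibly with repetitions, of subsets of size at most $\ell$ of a finite set $X$. Suppose that a uniformly chosen member contains any given $Y\subset X$ with probability at most $\zeta^{|Y|}$. There is an absolute constant $C_0$ such that, if each element of $X$ is kept independently with probability at least $C_0\zeta\ln\ell$, then the kept set contains a member of $\mathcal F$ with probability tending to one as $\ell\to\infty$.

Let $X$ be the set of ordered pairs of distinct neurons, and $\ell=N^2$. Each pair is a short link independently, with probability $\sigma d/[N(\tau_+-\tau_-)]$. Let $\Gamma$ be the disjoint union of the $\Nf$ circuits. It has at most $3QL\Nf$ helpers. By Lemma~\ref{lem:F} and (\ref{eq:L}), this is at most $c'N/2$ if $c$ is small.

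Place each root on its fast neuron. Place the helpers by a uniformly random injection into the available slow neurons of their arcs. Let $\mathcal F$ be the family of the resulting link sets. Any $j$ given helpers land on $j$ given neurons with probability at most $(2/(c'N))^j$.

Let $Y$ be a set of $s\ge1$ pairs, viewed as a digraph with $y\le2s$ vertices. If $Y$ lies in the placed copy of $\Gamma$, then inverting the placement gives an embedding $\psi$ of $Y$ into $\Gamma$. It sends fast neurons to their roots and all other vertices to helpers. In particular, each weakly connected component of $Y$ contains at most one fast neuron. Let $k_1$ components contain one and $k_0$ contain none.

There are at most $N^{k_0}(3L)^s$ such maps $\psi$: choose the image of one vertex in each rootless component, and then follow the links. Therefore $Y$ lies in the placed copy with probability at most
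\[
N^{k_0}(3L)^s\Bigl(\frac2{c'N}\Bigr)^{y-k_1}\le\Bigl(\frac{12L}{c'^2}\Bigr)^sN^{-(y-k_0-k_1)}.
\]
The number $y-k_0-k_1$ is the size of a spanning forest of $Y$. Deleting one link from each petal and rung that lies entirely in $\psi(Y)$ leaves a forest. Petals and rungs have $L$ links each, so $y-k_0-k_1\ge s-s/L$.

We may thus take $\zeta=12c'^{-2}LN^{-1+1/L}$. By (\ref{eq:L}), $\zeta\ln\ell=o(d/N)$. So w.h.p.\ the short links contain a placed copy of $\Gamma$. This proves Proposition~\ref{prop:control}, and with it Theorem~\ref{thm:minority} and Corollary~\ref{cor:power}.\done

\section{Brief manual for stable design}\label{sec:manual}

For a large random network satisfying the assumptions above, the proofs amount to the following steps.

\begin{itemize}
\item[1)] Compute (\ref{eq:limit}) for each class. If it is positive for a class that fills a positive fraction of the network, no stable design of bounded cost exists.
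\item[2)] Otherwise choose for each type a holding potential $v$ as in (\ref{eq:v}).
\item[3)] Select clusters of once-firing neurons. Split their ideal currents among the volleys as in (\ref{eq:alpha}), and read off the couplings from (\ref{eq:eps}).
\item[4)] In the setting of Section~\ref{sec:minority}, compare $\ln(N/\Nf)$ with $\lf\tl$. If the first is larger by a fixed factor, give each fast neuron a circuit of helpers, with gains from Lemma~\ref{lem:F}.
\item[5)] Drive all remaining neurons from the core.
\end{itemize}

\section{Conclusions}\label{sec:concl}

\subsection{Summary}

On a sparse random graph, a pattern can be realized by many networks and yet be unstable in all those of bounded cost. Under the assumptions of Theorem~\ref{thm:limit}, the optimal exponent is the single-neuron quantity (\ref{eq:limit}). Couplings can hold each neuron where it is most dissipative, and they can keep transmitted errors from growing. They cannot correct a neuron's own errors in time, because almost all neurons lie only on long loops. For integrate-and-fire neurons, Theorem~\ref{thm:minority} shows how much long loops can still do: diluting the fast neurons by a factor $e^{-\beta\tl}$ lowers their exponent by exactly $\beta$, until that of the slow neurons takes over.

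\subsection{Perspectives for future research}

Several restrictions remain. We removed the cost bound only for graphs with no short cycles at all (Corollary~\ref{cor:girth}). We do not know whether couplings that grow rapidly with $N$ can exploit the few short cycles of a sparse random graph. Our designs use once-firing neurons and a continuous range of delays. It is open whether (\ref{eq:limit}) is attained when all neurons fire several times, or when all delays are equal. Theorem~\ref{thm:minority} is proved only for integrate-and-fire neurons and simple patterns.

Finally, all our results concern infinitesimal perturbations. In the circuits of Section~\ref{sec:minority}, an error grows for about a time $\tl$ before it is corrected. How large can the basin of attraction of such a pattern be made?

\begin{thebibliography}{99}

\bibitem{A04}
M.~Abeles. Time is precious. \emph{Science} 304:523, 2004.

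\bibitem{B13}
M.-A. Belabbas. Sparse stable systems. \emph{Systems Control Lett.} 62:981, 2013. See also arXiv:1304.3478.

\bibitem{C99}
S.~Coombes. Liapunov exponents and mode-locked solutions for integrate-and-fire dynamical systems. \emph{Phys. Lett. A} 255:49, 1999.

\bibitem{DTDWG04}
M.~Denker, M.~Timme, M.~Diesmann, F.~Wolf, and T.~Geisel. Breaking synchrony by heterogeneity in complex networks. \emph{Phys. Rev. Lett.} 92:074103, 2004.

\bibitem{FKNP21}
K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.} 194:475, 2021.

\bibitem{H24}
R.~van~der Hofstad. \emph{Random Graphs and Complex Networks, Volume 2}. Cambridge Univ. Press, 2024.

\bibitem{HLW06}
S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43:439, 2006.

\bibitem{JMT08}
S.~Jahnke, R.-M. Memmesheimer, and M.~Timme. Stable irregular dynamics in complex neural networks. \emph{Phys. Rev. Lett.} 100:048102, 2008.

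\bibitem{MGM19}
P.~Manz, S.~Goedeke, and R.-M. Memmesheimer. Dynamics and computation in mixed networks containing neurons that accelerate towards spiking. \emph{Phys. Rev. E} 100:042404, 2019. arXiv:1812.09218.

\bibitem{MT06}
R.-M. Memmesheimer and M.~Timme. Designing complex networks. \emph{Physica D} 224:182, 2006. arXiv:q-bio/0606041.

\bibitem{MT06b}
R.-M. Memmesheimer and M.~Timme. Designing the dynamics of spiking neural networks. \emph{Phys. Rev. Lett.} 97:188101, 2006.

\bibitem{MT10}
R.-M. Memmesheimer and M.~Timme. Stable and unstable periodic orbits in complex networks of spiking neurons with delays. \emph{Discrete Contin. Dyn. Syst.} 28:1555, 2010.

\bibitem{MS90}
R.~E. Mirollo and S.~H. Strogatz. Synchronization of pulse-coupled biological oscillators. \emph{SIAM J. Appl. Math.} 50:1645, 1990.

\bibitem{NM20}
I.~Neri and F.~L. Metz. Linear stability analysis of large dynamical systems on random directed graphs. \emph{Phys. Rev. Research} 2:033313, 2020. arXiv:1908.07092.

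\bibitem{TWG04}
M.~Timme, F.~Wolf, and T.~Geisel. Topological speed limits to network synchronization. \emph{Phys. Rev. Lett.} 92:074101, 2004.

\bibitem{T12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12:389, 2012.

\bibitem{V85}
M.~Vidyasagar. \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

\end{thebibliography}

\end{document}
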